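# The Exact Price of a Normalized Information-Gain Bonus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Feature Information Gain bonus (`RFIG`) of Radji and Maillard decays like $1/n$ in the number of visits, which is known to be too fast for reliable exploration. In their experiments, however, it is normalized. We determine what division by a running standard deviation does to it. The squared bonuses are summable, so the normalizer acts as a hidden weight $\eta_T\propto\sqrt T$. The regret then obeys an exact law: each feature direction left unexplored by optimal play costs $\eta_T/2$, whatever the reward gaps. We prove this for finite policy classes, including unknown finite MDPs, and for continuous bandits with noise-free rewards. With $D$ features and a nondegenerate maximum, there are $D-1$ such directions. With the exact RBF kernel in dimension $d$, there are $\frac1{d!}\big(\frac{\log T}{2\log\log T}\big)^d$, for every nonzero reward in the kernel's Hilbert space. For Matérn kernels, regret is sublinear exactly when $\nu\ge d/2$. The same normalizer gives the classical count bonus a regret of order $T/\log T$.

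## 1. Introduction

In Reinforcement Learning (RL), a common way to explore is to add a bonus to the reward. A state visited $n$ times classically receives about $1/\sqrt n$, the size of a confidence interval. Radji and Maillard (2026) propose instead the information gain of a Gaussian process, computed with random Fourier features (RFFs). On an isolated state, their bonus is $\frac12\log(1+\frac1{n+\lambda})\approx\frac1{2n}$. At a fixed weight, a bonus of this order can abandon the best action forever (Kolter and Ng, 2009). Yet `RFIG` performs well.

**Research question.** The analysis of `RFIG` concerns how accurately it approximates information gain. The experiments contain one more step: following Random Network Distillation (`RND`; Burda et al., 2019), bonuses are normalized, which is meant to put all methods on a common scale. But a running normalizer depends on the whole trajectory, so it does more than fix a unit.

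> *How much reward does an agent give up when its information-gain bonus is divided by the running standard deviation of that bonus?*

**Interesting directions.** The series $\sum1/n^2$ converges. The running standard deviation should therefore decay like $1/\sqrt t$, producing a weight $\eta_t\propto\sqrt t$. An isolated action with gap $\Delta$ is then played until $\eta_t/(2n)\approx\Delta$, at a total cost $n\Delta\approx\eta_t/2$ that does not involve $\Delta$. With shared features, visit counts no longer determine the bonus, and there may be infinitely many actions. We show that the same cost is then paid once per dimension.

**Contributions.** We prove that normalization supplies a $\sqrt t$ schedule for every bounded finite-dimensional feature map and every agent (Proposition 1). Our main results give the resulting regret with its leading constant, for finite policy classes (Theorem 4), for `RFIG` on a continuous domain (Theorem 6), and for the exact RBF kernel (Theorem 7). We also show where normalization fails (Theorem 8 and Proposition 9).

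**Outline.** Section 4.1 derives the schedule, Section 4.2 states the regret law, and Section 4.3 treats continuous domains. Section 5 discusses the design of exploration bonuses.

## 2. Related Work

We review bonuses of order $1/n$, exact regret laws, and their links with optimal design and deep RL.

**Fast-decaying bonuses.** Kandemir and Çelikok (2026) prove linear regret for information gain at a fixed weight, and repair it with a square root. Simchi-Levi et al. (2022) in bandits, and Lee and Oh (2025) in tabular MDPs, obtain near-minimax bounds by multiplying $1/n$ by a hand-designed weight of order $\sqrt t$. Proposition 2 uses the idea that Lee and Oh call quasi-optimism. These works do not treat a running normalizer, and their bounds do not identify the regret on a given instance.

**Exact regret laws.** The closest result we know is by Cowan and Katehakis (2020). For $K$ independent arms with a unique best arm, adding $g(t)/n$ to each sample mean gives regret asymptotic to $(K-1)g(t)$ almost surely. There, each arm's count is fixed by its own gap. We obtain such a law for correlated features, MDPs, continuous domains and an infinite-dimensional kernel, where that argument is unavailable.

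**Optimal design.** Pronzato (2000) adds a weighted predictive variance to the estimated reward and proves convergence to the optimum. Foster et al. (2020) regularize action distributions by a log-determinant. For an exactly optimized design, the principle that cost equals weight times dimension is classical. It underlies the theorem of Kiefer and Wolfowitz (1960) and the duality gap of barrier methods. Our agent cannot revise its past choices, and Lemma 10 shows that it attains this value nonetheless.

**Normalization in deep RL.** Yuan et al. (2024) find empirically that almost all the intrinsic rewards they test need normalization. We know of no earlier regret analysis of this step.

## 3. Background on Information Gain, Normalization and Regret

This section fixes the model and recalls two standard tools.

**Information gain.** Let $\phi:\mathcal X\to\mathcal H$ be a fixed map into a separable Hilbert space, with $\|\phi\|^2\le\kappa$. RFFs have $\mathcal H=\mathbb R^D$ and $\kappa=2$. For an exact kernel, $\mathcal H$ is its reproducing kernel Hilbert space.

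In round $t$, the agent runs a policy $\pi_t$ for one episode and visits $x_{t,1},\dots,x_{t,H}$. Each point is retained independently with probability $\rho\in(0,1]$. Let $\Sigma_t$ be $\lambda I$ plus the sum of $\phi\phi^\top$ over the points retained up to round $t$. Set
$$v_t(x)=\phi(x)^\top\Sigma_t^{-1}\phi(x),\qquad g_t(x)=\tfrac12\log(1+v_t(x)),\qquad b_{t,h}=g_{t-1}(x_{t,h}).$$
Both $v_t$ and $g_t$ are nonincreasing in $t$. The maximum information gain is
$$\gamma_n=\sup_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\lambda^{-1}\sum_i\phi(x_i)\phi(x_i)^\top\Big).$$

**Running normalization.** The bonus is multiplied by $\beta>0$ and divided by the running standard deviation $\sqrt{M_{t-1}/(Ht)}$. Its weight in round $t$ is thus
$$\eta_t=\beta\sqrt{\frac{Ht}{M_{t-1}}},\qquad M_t=1+\min_{c\in\mathbb R}\sum_{i\le t}\sum_{h\le H}(b_{i,h}-c)^2.\tag{1}$$
The initial $1$ avoids division by zero, and $M_t$ is nondecreasing.

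**Regret.** Let $J(\pi)$ be the expected extrinsic return and $\Delta(\pi)=\max J-J(\pi)$. Write $\Delta_t=\Delta(\pi_t)$ and $R_T=\sum_{t\le T}\Delta_t$.

**Bandits.** By a *bandit* we mean the case $H=\rho=1$, with $\mathcal X$ compact, $\phi$ continuous, mean reward $f=\langle\theta,\phi\rangle$, and conditionally $\sigma$-sub-Gaussian noise. It is *noise-free* if $\sigma=0$. With $\mu_t$ the ridge estimate of $f$, the agent plays
$$x_t\in\arg\max_x\ \mu_{t-1}(x)+\eta_tg_{t-1}(x).\tag{2}$$
The matrix determinant lemma gives
$$2\sum_{S<t\le T}b_t=\log\det(\Sigma_S^{-1}\Sigma_T).\tag{3}$$
We also use the self-normalized bound of Abbasi-Yadkori (2012), combined with $v_t\le2(1+\kappa/\lambda)g_t$. With probability at least $1-\delta$, for all $t$ and $x$,
$$|\mu_t(x)-f(x)|\le w_t\sqrt{g_t(x)},\qquad w_t^2=2\Big(1+\frac\kappa\lambda\Big)\Big(\sqrt\lambda\|\theta\|+\sigma\sqrt{2\gamma_t+2\log\tfrac1\delta}\Big)^2.\tag{4}$$
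Without noise, (4) always holds and $w_t$ is constant.

## 4. Normalized Information Gain

We first identify the weight $\eta_t$ and then compute its cost. All proofs are in Appendix A.

### 4.1 Derivation of the Schedule

**Proposition 1 (Square-summable bonuses).** *Suppose $\gamma_n\le\Gamma(n)$ with $\Gamma(0)=0$, and let $Q_T=\sum_{n\le T}(\Gamma(n)-\Gamma(n-1))^2$.*

*(a) If $H=\rho=1$, every trajectory satisfies $\sum_{t\le T}b_t^2\le Q_T$.*

*(b) If $\mathcal H=\mathbb R^D$, one can choose $\Gamma$ with $Q_\infty\le\kappa D/(4\lambda)$.*

*(c) If $Q_\infty<\infty$, then for any $H$, $\rho$ and agent, $\mathbb EM_\infty\le1+HQ_\infty/\rho$, and almost surely*
$$\eta_t\sim\beta\sqrt{Ht/M_\infty}.$$

Part (b) is nearly tight. Visiting each of $D$ one-hot states infinitely often gives $\sum b_t^2=Dq_\lambda$, where
$$q_\lambda=\frac14\sum_{n\ge0}\log^2\Big(1+\frac1{n+\lambda}\Big),\qquad q_1\approx0.244.$$

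**Proposition 2 (Finite-time bound).** *In a bandit, on the event (4), for all $T$,*
$$R_T\le\sqrt T\,\big(2\beta\gamma_T+w_T^2\sqrt{M_T}/\beta\big).$$

Normalized `RFIG` therefore has regret $O(\sqrt T\log T)$ for every $\beta>0$, without knowing $\sigma$, $\|\theta\|$ or $T$.

### 4.2 The Regret Law

Let $\mathcal H=\mathbb R^D$ and let the policy class $\Pi$ be finite. The state space is arbitrary. Define
$$C_\pi=\mathbb E_\pi\sum_h\phi(x_h)\phi(x_h)^\top,\qquad G_t(\pi)=\mathbb E_\pi\sum_hg_t(x_h).$$
The number of reachable directions that optimal play leaves unexplored is
$$m=\operatorname{rank}\sum_{\pi\in\Pi}C_\pi-\operatorname{rank}\sum_{\pi:\,\Delta(\pi)=0}C_\pi.$$
Since `RFIG` can be paired with any RL algorithm, we only ask that this algorithm eventually optimize the augmented return.

**Assumption 3 (Consistent planner).** *The policy $\pi_t$ maximizes an index $U_t$ determined by the past. Almost surely there are $\epsilon_t\to0$ such that, for all $\pi$,*
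$$|U_t(\pi)-J(\pi)-\eta_tG_{t-1}(\pi)|\le\epsilon_t\big(1+\eta_tG_{t-1}(\pi)\big).$$

**Theorem 4 (Regret law).** *Under Assumption 3, almost surely,*
$$\boxed{\ \lim_{T\to\infty}\frac{R_T}{\eta_T}=\frac m{2\rho}.\ }$$
*If $m=0$, then $R_T$ is almost surely bounded.*

The limit involves neither the sizes of the gaps nor the number of policies. The features and dynamics enter only through two ranks. The assumption holds for standard learning agents.

**Corollary 5 (Learning agents).** *(a) Theorem 4 applies to rule (2) in every bandit with finitely many arms. If the features span $\mathbb R^D$ and the best arm is unique with a nonzero feature, then $m=D-1$.*

*(b) Consider an unknown finite episodic MDP with a fixed initial state and rewards in $[0,1]$. Let $\mathcal X$ be its reachable stage–state–action triples, and suppose their features are linearly independent. Let the agent run value iteration with bonus $\eta_tg_{t-1}$ on the empirical model, in which an unvisited triple pays its bonus and ends the episode. Then Theorem 4 applies, and $m$ is the number of triples in $\mathcal X$ that no optimal policy visits. With one-hot features and $\rho=1$, almost surely,*
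$$\frac{R_T}{\sqrt T}\to\frac{\beta m}2\sqrt{\frac H{1+|\mathcal X|q_\lambda}}.$$

### 4.3 Application to Random Fourier Features and the RBF Kernel

On a continuous domain, gaps can be arbitrarily small, and Theorem 4 does not apply. The law nevertheless survives. Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior.

**Theorem 6 (`RFIG` on a continuous domain).** *Consider a noise-free bandit whose feature map is $C^2$ on $\mathbb R^d$ and spans $\mathbb R^D$ on $\mathcal X$, with $D\ge2$. This holds almost surely for RFFs with Gaussian frequencies. Suppose $f$ has a unique maximizer $x^*$, which is interior, has negative definite Hessian, and satisfies $\phi(x^*)\ne0$. Then*
$$R_T\sim\frac{D-1}2\,\eta_T.$$

For the kernel that these features approximate, no condition on the maximizers is needed.

**Theorem 7 (Exact RBF kernel).** *Consider a noise-free bandit with an RBF kernel of any length-scale. For every nonzero $f\in\mathcal H$, we have $M_\infty<\infty$ and*
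$$R_T\sim\frac{\eta_T}2\cdot\frac1{d!}\Big(\frac{\log T}{2\log\log T}\Big)^d.$$

The reward function, the shape of the domain, the length-scale and $\lambda$ affect the leading term only through $M_\infty$. Asymptotically, the agent can read its own regret off its normalizer.

## 5. Normalization for Efficient Exploration in RL

We now examine which design choices this mechanism depends on.

### 5.1 Details that Matter

**Kernel smoothness.** Radji and Maillard suggest trying other kernels. Under normalization, the Matérn family splits sharply in two.

**Theorem 8 (Smoothness threshold).** *Consider a noise-free bandit on $[0,1]^d$ with the exact Matérn-$\nu$ kernel and any nonconstant $f\in\mathcal H$. If $\nu\ge d/2$, then $R_T=o(T)$. If $\nu<d/2$, then $\liminf R_T/T>0$, even if $\mu_t$ is replaced in (2) by $f$ itself.*

The condition $\nu>d/2$ is familiar as the range where an upper bound of order $\gamma_T\sqrt T$ is informative. Here the threshold holds for every nonconstant instance, and the critical case is a success.

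**Choice of bonus.** Applying one normalizer to different bonuses does not equalize their strength.

**Proposition 9 (Normalized counts).** *Take $K$ arms with independent, identically distributed, integrable rewards for each arm. Run (1)–(2) with sample means and the bonus $(1+n_i)^{-1/2}$, where $n_i$ counts the pulls of arm $i$. Almost surely,*
$$R_T\sim\frac{\beta^2T}{K\log T}\sum_{i:\,\Delta(i)>0}\frac1{\Delta(i)}.$$

**Other normalizers.** The limits of $R_T/\eta_T$ in Section 4 use only that $\eta_t/\sqrt t$ converges to a positive finite number. They therefore also hold when (1) is computed from discounted sums of past bonuses, as in `RND`, since these sums are square-summable by Young's inequality. Per-batch statistics, exponential averages and a fixed floor on the standard deviation are not covered.

### 5.2 Discussion

| Normalized bonus | Setting | Regret |
|---|---|---|
| `RFIG` | finite policy class | $R_T/\eta_T\to m/(2\rho)$ |
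| `RFIG` | continuous, noise-free | $R_T/\eta_T\to(D-1)/2$ |
| RBF information gain | continuous, noise-free | $\Theta\big(\sqrt T(\log T/\log\log T)^d\big)$ |
| Matérn information gain | continuous, noise-free | $o(T)$ if and only if $\nu\ge d/2$ |
| Count bonus | finitely many arms | $\Theta(T/\log T)$ |

Normalization reverses the classical ranking of the $1/\sqrt n$ and $1/n$ bonuses. These conclusions concern an idealized agent with fixed features, unscaled extrinsic rewards and consistent planning. They are not guarantees for `PPO`, and we ran no experiments. The limits can also be slow to appear, since a direction counts only once the data have resolved it.

## 6. Conclusion

A running standard deviation gives information gain the growing weight that it lacks. The cost is $\eta_T/2$ per unexplored dimension, divided by the subsampling ratio.

**Broader impact.** A comparison between normalized bonuses is also a comparison between the schedules that their normalizers create. Reporting $\eta_t$ would help separate the two effects.

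**Future directions.** We have not proved Theorems 6 and 7 with reward noise, where only Proposition 2 applies. Degenerate maxima with finitely many features, and the leading constant for smooth Matérn kernels, also remain open.

# Supplementary Materials

## A. Full Proofs

Throughout, $\tau_t=\eta_t/(2\rho)$. Implied constants may depend on the instance and on the sample path.

### A.1 Square-Summable Bonuses

**Proof of Proposition 1.** (a) Deleting earlier points can only increase a bonus. By (3), any $n$ of the bonuses therefore sum to at most $\Gamma(n)$. This step is the argument behind the elliptical potential count lemma (Lattimore and Szepesvári, 2020, Chapter 19).

Sort $b_1,\dots,b_T$ as $b_{(1)}\ge\dots\ge b_{(T)}$, and let $c_n=\Gamma(n)-\Gamma(n-1)$. The partial sums of $c_n-b_{(n)}$ are nonnegative, so summation by parts gives $\sum b_{(n)}^2\le\sum b_{(n)}c_n$. Cauchy–Schwarz concludes.

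(b) By the AM–GM inequality, we may take $\Gamma(u)=\frac D2\log(1+\frac{\kappa u}{D\lambda})$. Then $Q_\infty\le\int_0^\infty\Gamma'(u)^2du=\kappa D/(4\lambda)$.

(c) Let $\xi_{t,h}$ indicate that $x_{t,h}$ is retained. Fix $h$ and delete the points from all other stages. Part (a) gives $\sum_t\xi_{t,h}b_{t,h}^2\le Q_\infty$. Since $\xi_{t,h}$ is independent of $b_{t,h}$, we get $\mathbb E\sum_tb_{t,h}^2\le Q_\infty/\rho$. Finally, $M_t$ is nondecreasing and at most $1+\sum_{i,h} b_{i,h}^2$. ∎

### A.2 Finite-Time Bound

**Proof of Proposition 2.** For $\epsilon\in(0,1]$, we have $w\sqrt g\le\epsilon\eta g+w^2/(4\epsilon\eta)$. Combining this with (2) and (4) gives, for every $x$,
$$\frac{\Delta_t}{\eta_t}+(1-\epsilon)g_{t-1}(x)\le\frac{\Delta(x)}{\eta_t}+(1+\epsilon)b_t+\frac{w_t^2}{2\epsilon\eta_t^2}.\tag{5}$$
Taking $\epsilon=1$ and $x$ optimal yields
$$\Delta_t\le2\eta_tb_t+w_t^2/(2\eta_t).\tag{6}$$
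Now sum, using $\eta_t\le\beta\sqrt T$, $\sum b_t\le\gamma_T$ and $\sum1/\eta_t\le2\sqrt{TM_T}/\beta$. ∎

### A.3 A Two-Time Inequality

The three exact laws share one upper-bound argument. Between two times, the agent gains at least as much information as it pays for. Concavity of the log-determinant limits how much it can gain.

**Lemma 10.** *Let $\tau_t\sim c\sqrt t$ with $c>0$. Let $N_t>0$ satisfy $N_T/N_S\to1$ uniformly for $S\le T\le4S$. Suppose that, uniformly in the same range,*
$$\sum_{S<t\le T}\frac{\Delta_t}{\tau_t}\le(1+o(1))N_S\log\Big(1+\frac{R_T-R_S}{N_S\tau_S}\Big)+o(N_S).\tag{7}$$
*Then $\limsup R_T/(N_T\tau_T)\le1$.*

**Proof.** For $r\in[1,2]$, let $z_S(r)=(R_{\lfloor r^2S\rfloor}-R_S)/(N_S\tau_S)$. Taking $T=4S$ in (7) gives
$$(\tfrac12-o(1))z_S(2)\le\log(1+z_S(2))+o(1),$$
so $z_S$ is bounded. By Helly's selection theorem, every subsequence has a further subsequence converging pointwise to a nondecreasing $z$ with $z(1)=0$.

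Fix $1\le a<a+h\le2$ and a partition $a=r_0<\dots<r_k=a+h$. Write $w(u)=z(a+u)-z(a)$. Applying (7) between $\lfloor a^2S\rfloor$ and $\lfloor(a+h)^2S\rfloor$ and passing to the limit gives
$$\sum_j\frac{z(r_j)-z(r_{j-1})}{r_j}\le\log\Big(1+\frac{w(h)}a\Big).$$
Sum by parts and refine the partition:
$$\frac{w(h)}{a+h}+\int_0^h\frac{w(u)}{(a+u)^2}du\le\log\Big(1+\frac{w(h)}a\Big).\tag{8}$$
Dropping the integral and using $\log(1+y)\le y/\sqrt{1+y}$ gives $w(h)\le2h+h^2/a\le3h$. Thus $z$ is Lipschitz.

Suppose $z'(a)=p$ exists. Subtract $w(h)/a$ from both sides of (8) and expand:
$$-\frac{ph^2}{2a^2}\le-\frac{p^2h^2}{2a^2}+o(h^2).$$
Hence $p\le1$. This holds almost everywhere, so $z(2)\le1$, and therefore $\limsup z_S(2)\le1$.

Finally, let $y_T=R_T/(N_T\tau_T)$ and $S=\lceil T/4\rceil$. We have shown that $y_T\le(\frac12+o(1))(y_S+1)$. So $y_T$ is bounded, and $\limsup y_T\le1$. ∎

### A.4 The Regret Law

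**Proof of Theorem 4.** Almost surely, all observed features lie in the range of $\sum_\pi C_\pi$. Restricting to this range, assume that the sum is positive definite. Let $n_t(\pi)$ count the plays of $\pi$, and set
$$\bar\Sigma_t=I+\sum_{i\le t}C_{\pi_i},\qquad\bar v_t(\pi)=\operatorname{tr}(\bar\Sigma_t^{-1}C_\pi)\le D/n_t(\pi).$$

*Step 1: averaging the episodes.* Successive plays of $\pi$ add to $\Sigma_t$ independent, identically distributed matrices with mean $\rho C_\pi$, supported on the range of $C_\pi$. By the strong law, for each $\epsilon>0$ there is almost surely a finite $c$ such that, for all $t$,
$$(1-\epsilon)\rho\bar\Sigma_t-cI\preceq\Sigma_t\preceq(1+\epsilon)\rho\bar\Sigma_t+cI.\tag{9}$$
Since $\Sigma_t\succeq\lambda I$ and $\bar\Sigma_t\succeq I$, it follows that $G_t(\pi)\asymp\bar v_t(\pi)$.

*Step 2: balancing bonuses and gaps.* In the window $((1-\epsilon)S,S]$, some policy is played $\Omega(S)$ times. At its last play $t$ in the window, $\eta_tG_{t-1}(\pi_t)=O(S^{-1/2})$. Hence $\max U_t\le\max J+o(1)$, and Assumption 3 gives $\eta_tG_{t-1}(\pi)\le\Delta(\pi)+o(1)$ for all $\pi$. Since $G$ is nonincreasing and $\epsilon$ is arbitrary,
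$$\eta_SG_S(\pi)\le\Delta(\pi)+o(1).$$
In particular, $\bar\Sigma_t^{-1}=O(1/\tau_t)$. Then (9) improves Step 1 to $G_t(\pi)=(1+o(1))\bar v_t(\pi)/(2\rho)$. Comparing also $\pi_t$ with an optimal policy, we obtain
$$\tau_t\bar v_t(\pi)\le\Delta(\pi)+o(1),\qquad\tau_t\bar v_{t-1}(\pi_t)\ge\Delta_t-o(1).\tag{10}$$
The second inequality and $\bar v_t(\pi)\le D/n_t(\pi)$ give $n_t(\pi)=O(\tau_t)$ for each suboptimal $\pi$.

*Step 3: removing the optimal directions.* Let $E$ be the range of $\sum_{\Delta(\pi)=0}C_\pi$. If $m=0$, the first inequality in (10) gives $\bar\Sigma_t^{-1}=o(1/\tau_t)$. The second then forces $\Delta_t=0$ eventually.

Otherwise, write $\bar\Sigma_t$ in blocks along $E\oplus E^\perp$. Let $B_t$ be its upper right block and $W_t$ its lower right $m\times m$ block. Let $Z_t$ be the upper left block of $\bar\Sigma_t^{-1}$. Block inversion gives
$$\bar\Sigma_t^{-1}=\begin{pmatrix}0&0\\0&W_t^{-1}\end{pmatrix}+\begin{pmatrix}I\\-W_t^{-1}B_t^\top\end{pmatrix}Z_t\begin{pmatrix}I&-B_tW_t^{-1}\end{pmatrix}.$$
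By (10), $Z_t=o(1/\tau_t)$ and $W_t^{-1}=O(1/\tau_t)$. Only suboptimal policies contribute to $B_t$, so $B_t=O(\tau_t)$. The second term is therefore $o(1/\tau_t)$.

Let $C_\pi^\perp$ be the lower right block of $C_\pi$, and let $u_t(\pi)=\operatorname{tr}(W_t^{-1}C_\pi^\perp)$. This vanishes for optimal $\pi$. Since the positive gaps are bounded below, (10) becomes
$$\tau_tu_t(\pi)\le(1+o(1))\Delta(\pi),\qquad\tau_tu_{t-1}(\pi_t)\ge(1-o(1))\Delta_t.$$

*Step 4: counting dimensions.* The lower bound follows from
$$m-\operatorname{tr}W_S^{-1}=\sum_{t\le S}u_S(\pi_t)\le(1+o(1))R_S/\tau_S.$$
For the upper bound, use $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$ in each round, and then AM–GM:
$$(1-o(1))\sum_{S<t\le T}\frac{\Delta_t}{\tau_t}\le\log\det(W_S^{-1}W_T)\le m\log\Big(1+(1+o(1))\frac{R_T-R_S}{m\tau_S}\Big).$$
Lemma 10 applies with $N_t=m$. ∎

**Proof of Corollary 5.** (a) On the event (4), $w_t^2=O(\log t)$. Since $w\sqrt g\le\frac w{2\sqrt\eta}(1+\eta g)$, Assumption 3 holds there. Let $\delta\to0$.

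(b) Let $\Pi$ be the deterministic Markov policies and $U_t$ their augmented values in the empirical model. Suppose some triple is visited finitely often, and choose such an $x$ at the earliest stage. By linear independence, there is a vector $u$ with $u^\top\phi(x')=\mathbf 1\{x'=x\}$. Thus $v_t(x)\ge1/(u^\top\Sigma_tu)$ stays bounded below. The empirical transitions at earlier stages converge, so a policy that can reach $x$ has $U_t\ge c\eta_t$ eventually, for some $c>0$.

On the other hand, some policy is played infinitely often, and every triple that it can reach is retained infinitely often. In the empirical model it reaches no other triples. Its index is therefore $o(\eta_t)$, a contradiction.

All triples are thus visited infinitely often. Empirical rewards and occupancy probabilities converge to the true ones, with the same supports eventually. This gives Assumption 3. The formula for $m$ follows from linear independence.

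With one-hot features and $\rho=1$, the squared bonuses sum to $|\mathcal X|q_\lambda$. Centering in (1) subtracts only $O(\log^2t/t)$, so $M_\infty=1+|\mathcal X|q_\lambda$. ∎

### A.5 `RFIG` on a Continuous Domain

**Lemma 11 (Variance envelope).** *Consider a noise-free bandit with $\eta_t\sim c\sqrt t$. Let $1\le L_S=o(S)$. Suppose that for each $\epsilon\in(0,\frac12)$, some round $t\in((1-\epsilon)S,S]$ has $b_t=O_\epsilon(L_S/S)$. Then for every $\epsilon>0$, uniformly in $x$,*
$$v_S(x)\le(1+\epsilon)\Delta(x)/\tau_S+O_\epsilon(L_S/S).$$
*The hypothesis on $b_t$ holds whenever $\gamma_S=O(L_S)$.*

**Proof.** Apply (5) at that round, and use $g_S\le g_{t-1}$ and $\eta_t\ge(1-\epsilon)\eta_S$ for large $S$. This gives
$$g_S(x)\le(1-\epsilon)^{-2}\Delta(x)/\eta_S+O_\epsilon(L_S/S).$$
So $g_S\to0$ uniformly, and $v_S=(2+o(1))g_S$. Renaming $\epsilon$ gives the bound. The last claim follows from $\sum_{t\le S}b_t\le\gamma_S$. ∎

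**Proof of Theorem 6.** Put $x^*=0$, so that $\Delta(x)\asymp|x|^2$ on $\mathcal X$. Choose an orthonormal basis in which $\phi=(\alpha,\psi)\in\mathbb R\times\mathbb R^{D-1}$, with $\psi(0)=0$ and $\alpha_0=\alpha(0)\ne0$. Write $\alpha_t,\psi_t$ for the values at $x_t$.

Let $A_t=\lambda+\sum_{i\le t}\alpha_i^2$, $B_t=\sum_{i\le t}\alpha_i\psi_i$ and $c_t=B_t/A_t$. Let $W_t$ be the Schur complement of $A_t$ in $\Sigma_t$, and set $\langle u,u'\rangle_t=u^\top W_t^{-1}u'$. Then $\det\Sigma_t=A_t\det W_t$, and
$$v_t(x)=\frac{\alpha(x)^2}{A_t}+\|\psi(x)-\alpha(x)c_t\|_t^2.\tag{11}$$
Moreover, for every $c$,
$$W_t\preceq\lambda(I+cc^\top)+\sum_{i\le t}(\psi_i-\alpha_ic)(\psi_i-\alpha_ic)^\top,\tag{12}$$
with equality at $c=c_t$. In particular, $W_t$ is nondecreasing.

*Step 1: a multiplicative envelope.* Proposition 2 gives $\sum_{i\le t}|x_i|^2=O(\sqrt t\log t)$. By Cauchy–Schwarz, $A_t\sim\alpha_0^2t$ and $|c_t|=O(t^{-1/5})$. Lemma 11 with $L_t=\log t$ gives $v_t(0)=O(\log t/t)$. Since the features span, it also gives $\Sigma_t^{-1}=O(1/\tau_t)$, and hence $W_t^{-1}=O(1/\tau_t)$.

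For $|x|\ge t^{-1/8}$, both $c_t$ and the additive error in Lemma 11 are negligible. So (11) gives
$$\|\psi(x)\|_t^2\le(1+o(1))\Delta(x)/\tau_t.\tag{13}$$
Any other $x$ equals $ry$, with $|y|=t^{-1/8}$ and $0\le r<1$. By Taylor's theorem, $\psi(x)=r\psi(y)+O(r|y|^2)$ and $\Delta(x)=(1+o(1))r^2\Delta(y)$. Thus (13) holds uniformly on $\mathcal X$.

Let $y_S=R_S/\tau_S$. Take $c=0$ in (12), multiply by $W_S^{-1}$ and take traces. By (13), $D-1\le(1+o(1))y_S+o(1)$, which is the lower bound.

*Step 2: the agent centers its samples.* Let $e_t=\Delta_t/\tau_t+1/t$, so that $|x_t|=O(t^{3/4}e_t)$ by AM–GM. The error of the ridge parameter is $-\lambda\Sigma_t^{-1}\theta=O(1/\tau_t)$. Comparing $x_t$ with $0$ in (2) gives
$$\Delta_t/\tau_t\le2b_t-2g_{t-1}(0)+O(|x_t|/t)=2b_t-v_{t-1}(0)+o(e_t).\tag{14}$$
We have $2b_t\le v_{t-1}(x_t)$, and by (11),
$$v_{t-1}(x_t)-v_{t-1}(0)=\Big(\frac{\alpha_t^2}{\alpha_0^2}-1\Big)v_{t-1}(0)+\|\psi_t\|_{t-1}^2-2\alpha_t\langle\psi_t,c_{t-1}\rangle_{t-1}.$$
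The first term is $O(|x_t|\log t/t)=o(e_t)$. So (13) and (14) give $\alpha_t\langle\psi_t,c_{t-1}\rangle_{t-1}\le o(e_t)$. Consequently,
$$\|B_t\|_t^2\le\|B_{t-1}+\alpha_t\psi_t\|_{t-1}^2\le\|B_{t-1}\|_{t-1}^2+o(te_t).$$
Since $\sum_{t\le S}te_t=O(S(1+y_S))$, we obtain $S\|c_S\|_S^2=o(1+y_S)$.

*Step 3: the upper bound.* Sum (14) over $S<t\le T\le4S$ and use (3). Since $v_{t-1}(0)\ge(1-o(1))/t$, the subtracted terms cancel $\log(A_T/A_S)$. Hence
$$(1-o(1))\sum_{S<t\le T}\frac{\Delta_t}{\tau_t}\le\log\det(W_S^{-1}W_T)+o(1).$$
By (12) with $c=c_S$, then (13) and Step 2,
$$\operatorname{tr}W_S^{-1}(W_T-W_S)\le\sum_{S<t\le T}\|\psi_t-\alpha_tc_S\|_S^2\le(1+o(1))\frac{R_T-R_S}{\tau_S}+o(1+y_S).$$
AM–GM now gives (7) with $N_S=D-1$, except for an extra $o(y_S)$ inside the logarithm.

At $T=4S$, this weaker inequality implies $(R_{4S}-R_S)/\tau_S\le C+y_S/2$. Thus $y_T\le0.8\,y_{\lceil T/4\rceil}+C$ for large $T$, and $y_T$ is bounded. The extra term is therefore $o(1)$, and Lemma 10 applies. ∎

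### A.6 The RBF Kernel

Rescale so that the length-scale is $1$. The functions $e_j(x)=x^je^{-|x|^2/2}/\sqrt{j!}$, for $j\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Each $h\in\mathcal H$ vanishes at infinity on $\mathbb R^d$. It extends to an entire function, bounded by a multiple of $\|h\|$ on each compact subset of $\mathbb C^d$.

Let $F_k=\operatorname{span}\{e_j:|j|\le k\}$. For $k\ge1$, $x\in\mathcal X$ and $h\in F_k$,
$$\operatorname{dist}(\phi(x),F_k)^2\le C^k/k!,\qquad\|h\|^2\le C^kk!\,\sup_{\mathcal X}h^2.\tag{15}$$
The first bound holds because the squared distance is $e^{-|x|^2}\sum_{i>k}|x|^{2i}/i!$. For the second, write $h=pe^{-|x|^2/2}$, so that $\|h\|^2=\sum j!\,p_j^2$. The set $\mathcal X$ contains a cube. Bernstein's growth inequality in each variable, followed by Cauchy's estimates, gives $|p_j|\le C^k\sup_{\mathcal X}|p|$.

Set $N_S=\frac1{d!}\big(\frac{\log S}{2\log\log S}\big)^d$. For fixed $u>0$ and $k=\lfloor u\log S/\log\log S\rfloor$,
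$$k!=S^{u+o(1)},\qquad C^k=S^{o(1)},\qquad\dim F_k\sim(2u)^dN_S.\tag{16}$$

We also need a determinant bound. If $\Sigma\succeq\lambda I$ and $E$ is a subspace of dimension at most $p$, then for any finite family of vectors $\phi_i$,
$$\log\det\Big(I+\Sigma^{-1}\sum_i\phi_i\phi_i^\top\Big)\le p\log\Big(1+\frac1p\sum_i\phi_i^\top\Sigma^{-1}\phi_i\Big)+\frac1\lambda\sum_i\operatorname{dist}(\phi_i,E)^2.\tag{17}$$
To see this, apply Jensen's inequality to the top $p$ eigenvalues of $\sum_i\Sigma^{-1/2}\phi_i\phi_i^\top\Sigma^{-1/2}$. The remaining eigenvalues sum to at most $\sum_i\operatorname{dist}(\Sigma^{-1/2}\phi_i,\Sigma^{-1/2}E)^2$.

The next lemma says that nearly optimal points span few dimensions.

**Lemma 12.** *Let $f\ne0$ and $\delta>0$. For large $S$, there is a subspace $E_S$ of dimension $O(\log^{d-1}S)$ such that $\operatorname{dist}(\phi(x),E_S)\le1/S$ for all $x\in\mathcal X$ with $\Delta(x)\le S^{-\delta}$.*

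**Proof.** The entire function $\Delta$ is not identically zero, since $\mathcal H$ contains no nonzero constant. Fix an integer $q\ge2/\delta$ and a point of $\mathcal X$. Choose real coordinates $(z',z_d)$ centered at that point, in which $\Delta^q$ vanishes to a finite order $p\ge0$ along the $z_d$-axis.

We use the Weierstrass division theorem with bounds (Hörmander, 1990, Theorem 6.1.1). It provides a polydisc on which every bounded holomorphic $h$ can be written uniquely as
$$h=\Delta^qh_1+\sum_{i<p}z_d^i\,r_i(z'),$$
with $h_1$ and the $r_i$ holomorphic and bounded by $C\sup|h|$. For $h\in\mathcal H$, these functions thus depend linearly on $h$ and are $O(\|h\|)$.

If $0\le\Delta(x)\le S^{-\delta}$, the first term is $O(S^{-2}\|h\|)$. On the polydisc of half the radii, truncating the Taylor series of the $r_i$ at degree $C'\log S$ also costs $O(S^{-2}\|h\|)$. So the functional $h\mapsto h(x)=\langle h,\phi(x)\rangle$ lies within $O(S^{-2})$ of the span of $O(\log^{d-1}S)$ Taylor-coefficient functionals. Finitely many such half polydiscs cover $\mathcal X$. ∎

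**Proof of Theorem 7.** Apply (17) with $\Sigma=\lambda I$, $E=F_k$ and $u=2$. This gives $\gamma_S=O(\log^{d+1}S)$. By Propositions 1 and 2, $M_\infty<\infty$ and $R_S=O(\sqrt S\log^{d+1}S)$.

*Step 1: sharpening the envelope.* Fix $\epsilon\in(0,\frac12)$ and let $S'=\lfloor(1-\epsilon)S\rfloor$. Let $\mathcal T$ be the set of rounds in $(S',S]$ with $\Delta_t\le S^{-1/4}$. The regret bound gives $|\mathcal T|\ge\epsilon S/2$ for large $S$. Lemma 11 with $L_S=\log^{d+1}S$ gives $\sum_{t\in\mathcal T}v_{S'}(x_t)=O(\log^{d+1}S)$.

Delete the other rounds of $(S',S]$, and apply (3) and (17) with $\Sigma=\Sigma_{S'}$ and the subspace of Lemma 12 for $\delta=\frac14$. We get
$$\sum_{t\in\mathcal T}b_t=O(\log^{d-1}S\,\log\log S).$$
Lemma 11 therefore applies again, now with $L_S=\log^{d-1}S\,\log\log S=o(N_S)$. Uniformly in $x$,
$$v_S(x)\le(1+o(1))\Delta(x)/\tau_S+o(N_S/S).\tag{18}$$

*Step 2: the lower bound.* Summing (18) over the points played gives
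$$\operatorname{tr}(I-\lambda\Sigma_S^{-1})=\sum_{t\le S}v_S(x_t)\le(1+o(1))R_S/\tau_S+o(N_S).$$
Take $u<\frac12$ in (16) and $h\in F_k$. By Cauchy–Schwarz, $h(x)^2\le v_S(x)\langle h,\Sigma_Sh\rangle$. Since $\sup v_S=O(S^{-1/2})$, (15) gives
$$\langle h,\Sigma_Sh\rangle\ge S^{1/2-u-o(1)}\|h\|^2.$$
By the min–max principle, the trace above is at least $(1-o(1))\dim F_k$. Letting $u\uparrow\frac12$ gives $\liminf R_S/(N_S\tau_S)\ge1$.

*Step 3: the upper bound.* Sum (5) with $x$ optimal. For $S\le T\le4S$,
$$\sum_{S<t\le T}\frac{\Delta_t}{\tau_t}\le(1+\epsilon)\log\det(\Sigma_S^{-1}\Sigma_T)+O_\epsilon(1).$$
Fix $\delta>0$, take $u=\frac12+2\delta$, and let $E=F_k+E_S$. Its dimension is asymptotic to $(1+4\delta)^dN_S$.

At most $S^{1/2+\delta+o(1)}$ rounds up to $4S$ have $\Delta_t>S^{-\delta}$. Each of their features has squared distance at most $S^{-1/2-2\delta+o(1)}$ from $E$. In every other round, the squared distance is at most $S^{-2}$. The last term of (17) is thus $o(1)$, and (18) gives
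$$\log\det(\Sigma_S^{-1}\Sigma_T)\le\big((1+4\delta)^d+o(1)\big)N_S\log\Big(1+\frac{R_T-R_S}{N_S\tau_S}\Big)+o(N_S).$$
Since $\epsilon$ and $\delta$ are arbitrary, (7) holds, and Lemma 10 concludes. ∎

### A.7 The Smoothness Threshold

**Proof of Theorem 8.** Let $\chi=d/(2\nu+d)$. Up to equivalent norms, $\mathcal H$ is the Sobolev space $H^s([0,1]^d)$ with $s=\nu+d/2$. By Birman and Solomyak (1967), for every measure $\mu$ of mass $n$, the $j$-th squared singular value of the embedding $H^s\to L^2(\mu)$ is at most $Cnj^{-2s/d}$, with $C$ independent of $\mu$. Hence
$$\gamma_n\le\tfrac12\int_0^\infty\log(1+Cnu^{-1/\chi}/\lambda)\,du=C'n^\chi,$$
the rate also listed by Ma and Scarlett (2026). Proposition 1 gives $M_T=O(\sum_{n\le T}n^{2\chi-2})$.

*Case $\chi<\frac12$.* Here $M_T$ is bounded, and Proposition 2 gives $R_T=O(T^{1/2+\chi})$.

*Case $\chi=\frac12$.* Here $M_T=O(\log T)$, so by (6) it suffices to prove $\sum_{t\le T}\eta_tb_t=o(T)$. If $M_T\to\infty$, this follows from $\max_{t\le T}\eta_t=o(\sqrt T)$ and $\sum_{t\le T}b_t=O(\sqrt T)$. Otherwise, $\sum_{t\le T}b_t^2\le M_T+\gamma_T^2/T$ is bounded. Cauchy–Schwarz on the tail of this series gives $\sum_{t\le T}b_t=o(\sqrt T)$, while $\eta_t\le\beta\sqrt T$.

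*Case $\chi>\frac12$.* Here $\eta_t\ge ct^{1-\chi}$. Fix a subcube on which $\Delta$ is bounded below by a positive constant, and let $n$ count its visits up to round $T$. Split it into $j^d$ equal cubes. One of them has at most $nj^{-d}$ visits in its interior.

Take a rescaled smooth bump $h$ supported in that interior, with values in $[0,1]$ and $h(x)=1$ at the center $x$. Then $\|h\|^2\le Cj^{2\nu}$, so
$$v_T(x)\ge\frac1{\langle h,\Sigma_Th\rangle}\ge\frac1{C\lambda j^{2\nu}+nj^{-d}}.$$
Choosing $j=\lceil(n+1)^{1/(2\nu+d)}\rceil$ gives $g_T(x)\ge c(n+1)^{\chi-1}$.

The noise-free ridge estimates are uniformly bounded, as is $f$. In either case, (2) gives $b_t\ge g_T(x)-C/\eta_t$ for all $t\le T$. Summing,
$$cT(n+1)^{\chi-1}\le\gamma_T+C\sum_{t\le T}1/\eta_t=O(T^\chi).$$
Thus $n+1\ge c'T$, and the regret is linear. ∎

### A.8 Normalized Counts

**Proof of Proposition 9.** The squared bonuses sum to $\sum_i\log(1+n_i(t))+O(1)$, and centering subtracts at most $4K$. Hence $M_t\asymp\log t$ and $\eta_t^2\asymp t/\log t$.

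Each window $((1-\epsilon)S,S]$ contains a round in which the chosen arm already has $\Omega(S)$ pulls. Its weighted bonus is then $o(1)$, so in that round every index is at most $\max f+o(1)$. Sample means are almost surely bounded, so every arm has $n_i(S)=\Omega(S/\log S)$. Consequently all sample means converge, $M_t\sim K\log t$, and $\eta_t^2\sim\beta^2t/(K\log t)$.

Letting $\epsilon\to0$, the same rounds give $n_i(S)\ge(1-o(1))\eta_S^2/\Delta(i)^2$ for each suboptimal arm. Conversely, such an arm is pulled in round $t$ only if $\eta_t/\sqrt{1+n_i(t-1)}\ge\Delta(i)-o(1)$. Therefore $n_i(T)\sim\eta_T^2/\Delta(i)^2$. Multiplying by $\Delta(i)$ and summing completes the proof. ∎
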